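\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\Large Two Rates, One Policy: Optimal Regret for Pricing a Limited Inventory with and without Strong Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller prices a limited stock over a finite season and faces Poisson demand whose dependence on price is unknown. In a market of size $n$, the best possible relative regret is of order $n^{-1/2}$ when revenue is smooth and strongly concave, as Wang, Deng and Ye assume. It is of order $n^{-1/3}$ when demand is only known to be nonincreasing. These two rates have so far required different policies.

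We give one policy that attains both, with no logarithmic factors and no knowledge of the demand class. Its regret is $O(\min\{n^{-1/2}+\eta,\,n^{-1/3}\})$, where $\eta$ is the distance from the true demand to a class that contains the strongly concave one and also allows several revenue peaks. We show that this dependence on $\eta$ is optimal, and that the two rates are incompatible if strong concavity is weakened to concavity. The policy also has guarantees for demand that changes over time. For $d$ products sharing resources, a variant attains the optimal rates $n^{-1/2}$ and $n^{-1/(d+2)}$ together.
\end{abstract}

\section{Introduction}

A seller with a fixed stock and a deadline often has to learn the demand curve from her own sales. Wang, Deng and Ye \cite{wdy} showed that she needs no parametric model to do this well. If revenue is a smooth and strongly concave function of the demand rate, their policy loses a fraction $O((\log n)^{4.5}/\sqrt n)$ of the optimal revenue in a market of size $n$, and no policy improves on the order $n^{-1/2}$. Lei, Jasin and Sinha \cite{ljs} later removed the logarithmic factor.

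The main reason to avoid a parametric model is that it may be wrong. Concavity may be wrong too. It can fail as soon as there are two customer segments, and then these theorems give no guarantee. A seller who distrusts it can use a policy designed for arbitrary demand \cite{bdks,bks}, but the guarantee is then only $O^*(n^{-1/3})$.\footnote{The notation $O^*$ hides powers of $\log n$.} This raises three questions. Must she choose between the two guarantees? How much does she lose if concavity is nearly true? And how much of the assumption does the fast rate need?

We answer these questions with a policy that runs on two price grids at once and charges itself a small fictitious fee for using the finer one. Our contributions are as follows.
\begin{enumerate}
\item One policy has regret $O(n^{-1/2})$ under the assumption of \cite{wdy} and $O(n^{-1/3})$ for every bounded nonincreasing demand function (Theorem \ref{th:main}). The fast rate holds under a condition that needs neither concavity nor a unique optimal price. At distance $\eta$ from this condition the regret is $O(n^{-1/2}+\eta)$, even if demand varies over time.
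\item These bounds are tight (Theorems \ref{th:lower} and \ref{th:flat}). A policy with the fast rate cannot have a better dependence on $\eta$. A policy with the optimal worst-case rate cannot beat ours in order at \emph{any} demand function of \cite{wdy} with an interior optimal price. If strong concavity is weakened to concavity, a uniform rate $n^{-1/2}$ forces a worst-case regret of order at least $n^{-1/4}$.
\item For $d$ products that share resources, one policy has regret $O(n^{-1/2})$ under smoothness and quadratic growth, and $O(n^{-1/(d+2)})$ for all Lipschitz demand (Theorem \ref{th:network}).
\end{enumerate}
On the class of \cite{wdy} alone, the order $n^{-1/2}$ is known and cannot be lowered. The improvement lies in the weaker assumption and in the optimal guarantees that the same policy keeps when the assumption fails.

\section{Literature Review}

Our model is that of Gallego and van Ryzin \cite{gvr}, with the learning formulation of Besbes and Zeevi \cite{bz}. The closest papers are \cite{wdy} and \cite{ljs}, discussed above. Miao and Wang \cite{mw} obtain $O^*(n^{-1/2})$ for several products under smoothness and strong concavity. Without an inventory constraint, Singla and Wang \cite{sw} obtain this rate under concavity alone, and Wang, Chen and Simchi-Levi \cite{wcs} study smooth revenue functions with several peaks.

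For unlimited supply, Kleinberg and Leighton \cite{kl} obtain $O^*(n^{-1/2})$ at a nondegenerate revenue peak and $O^*(n^{-1/3})$ against arbitrary valuations. They use two different algorithms, and our two grids are essentially theirs. For limited supply, Babaioff et al.\ \cite{bdks} prove bounds of both types and point out that they cannot obtain them with a single parameter setting. They also allow the stock to be a vanishing fraction of the market, which we do not. Badanidiyuru, Kleinberg and Slivkins \cite{bks} obtain $O^*(n^{-1/3})$ for arbitrary demand against the best dynamic policy.

For continuum-armed bandits, Bull \cite{bull} obtains $O^*(n^{-1/2})$ on a class that includes quadratic peaks. Locatelli and Carpentier \cite{lc} show that the optimal rates of two smoothness classes generally cannot be attained together, and Hadiji \cite{hadiji} determines the attainable trade-offs. Our lower bounds adapt the trade-off argument of \cite{lc} and the hidden peaks of \cite{kl} to an inventory constraint and to individual demand functions.

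Several of our tools are borrowed. The rule for selecting prices is the Tsallis entropy method of Audibert and Bubeck \cite{ab}, which we analyze by the self-bounding technique of Zimmert and Seldin \cite{zs}. Pairing a learner with an online shadow price follows \cite{isss,blm}, and the shadow price moves by online gradient descent \cite{zinkevich}. Lagrangian gaps are used by Sankararaman and Slivkins \cite{ss}. Lattimore \cite{lattimore} biases a bandit algorithm toward preferred arms. What we add is the two-grid design with a decreasing fee, its extension to several products, and the simultaneous guarantees.

\section{Problem Formulation}

\subsection{Model and Assumptions}

We choose units so that the season is $[0,1]$ and the price interval is $I=[\underline p,1]$, with $0\le\underline p<1$. A cut-off price $p_\infty$ yields no demand and no revenue. In the problem of size $n$ the stock is $nx$, where $x>0$. When the price is $p$, sales arrive as a Poisson process with intensity $n\lambda(p)$. The deterministic relaxation has value $nV(\lambda)$, where
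\begin{equation}\label{eq:fluid}
V(\lambda)=\sup\Big\{\int_0^1p(s)\lambda(p(s))\,ds:\ \int_0^1\lambda(p(s))\,ds\le x,\ \ p(s)\in I\cup\{p_\infty\}\Big\}.
\end{equation}
Only the distribution of the price matters here, so (\ref{eq:fluid}) is a linear program over distributions on $I\cup\{p_\infty\}$.

Fix $M,v>0$. Let $\cD$ be the set of all nonincreasing functions $\lambda:I\to[0,M]$ with $V(\lambda)\ge v$. The last condition only keeps the denominator of the regret away from zero. Let $\Gamma$ be the class studied in \cite{wdy}, which is defined as follows.

\medskip\noindent{\bf Assumption 1.} The function $\lambda:I\to[0,M]$ is decreasing, with inverse $\gamma$. The functions $\lambda(p)$, $p\lambda(p)$ and $\gamma$ are $K$-Lipschitz. The revenue rate $r(y)=y\gamma(y)$ satisfies $-m_L\le r''\le-m_U<0$ on the range of $\lambda$.
\medskip

We also consider \emph{demand paths} $\bl=(\lambda_s)_{0\le s\le1}$, for which the intensity at time $s$ is $n\lambda_s(p(s))$. A path is a jointly measurable family of nonincreasing functions $I\to[0,M]$. It is fixed before the season and may depend on $n$. We define $V(\bl)$ by (\ref{eq:fluid}) with $\lambda_s$ in place of $\lambda$, and require $V(\bl)\ge v$. For a class $\mathcal G$, put
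\[
\dist(\bl,\mathcal G)=\inf_{\lambda\in\mathcal G}\int_0^1\|\lambda_s-\lambda\|_\infty\,ds .
\]
For a single demand function this is the distance in the supremum norm.

\subsection{Minimax Regret Objective}

A policy $\pi$ is admissible if its price process is non-anticipating and it never sells more than $nx$ units. It may randomize. Let $J_n^\pi(\lambda)$ be its expected revenue. Its loss and its regret are
\[
L_n^\pi(\lambda)=nV(\lambda)-J_n^\pi(\lambda),\qquad R_n^\pi(\lambda)=\frac{L_n^\pi(\lambda)}{nV(\lambda)},
\]
and likewise for paths. This is the regret of \cite{bz,wdy}. We seek one policy whose worst-case regret has the optimal order on $\Gamma$, on $\cD$, and on the neighborhoods of $\Gamma$ in between. Throughout, $C$ denotes a constant that depends only on $x$, $\underline p$ and the constants of the demand classes. It may change from line to line.

\section{Main Results: Two-Grid Pricing Algorithm}

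\subsection{Preliminary Ideas}

Without concavity, (\ref{eq:fluid}) may need two prices, so we cannot organize the search around one optimal price. We measure each price by its Lagrangian gap instead.

\begin{lemma}\label{lem:dual}
For $\lambda\in\cD$ there is a multiplier $z\in[0,1]$ such that
\[
\Delta(p):=V(\lambda)-zx-(p-z)\lambda(p)\ge0\qquad\text{for all }p\in I\cup\{p_\infty\}.
\]
For any such $z$, every admissible policy satisfies $L_n^\pi(\lambda)\ge nE\int_0^1\Delta(p(s))\,ds$.
\end{lemma}
\begin{proof}
Let $V_y$ be the value of (\ref{eq:fluid}) with stock $y$. It is concave and nondecreasing in $y$, and $0\le V_y\le y$. A supergradient $z$ at $x$ therefore lies in $[0,1]$, and $p\lambda(p)\le V_{\lambda(p)}\le V_x+z(\lambda(p)-x)$. The second claim follows from $J_n^\pi=nE\int p(s)\lambda(p(s))ds$ and $E\int\lambda(p(s))ds\le x$.
\end{proof}

Let $G_\ell$ be the grid of $\ell+1$ equally spaced points from $\underline p$ to $1$. Fix $A\ge1$, and let $\cQ$ be the set of $\lambda\in\cD$ that satisfy the following for some multiplier $z$.

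\medskip\noindent{\bf Assumption 2.}
\begin{enumerate}
\item For every $\delta>0$, the set $\{p\in I:\Delta(p)\le\delta\}$ is covered by at most $A$ intervals of length $\sqrt\delta$.
\item For every $\ell\ge1$, restricting the prices in (\ref{eq:fluid}) to $G_\ell\cup\{p_\infty\}$ lowers the value by at most $A/\ell^2$.
\end{enumerate}

\begin{lemma}\label{lem:class}
(a) If $A$ is large enough and $v$ is small enough, then $\Gamma\subset\cQ$.

(b) Let $\lambda\in\cD$ be continuous and let $S\subset I$ be finite. Suppose that $\lambda$ has a Lipschitz derivative near $S$, and that $\Delta(p)\ge c\min_{p'\in S}(p-p')^2$ on $I$ for some $c>0$. Then Assumption 2 holds for some $A$.
\end{lemma}

The proof is in Appendix \ref{app:class}. From now on we take $A$ and $v$ as in (a). For an example of (b), let $I=[0.2,1]$, $x=0.6$ and $\lambda(p)=\max\{1-p,\,2.4-4p\}$. Then $z=0.2$ and $\Delta(p)=\min\{(p-0.6)^2,\,4(p-0.4)^2\}$. Splitting the season equally between the prices $0.4$ and $0.6$ earns $V=0.28$, while the best single price earns $0.27$.

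An informal count suggests why the two rates are compatible. To guarantee regret $\varepsilon$ on $\cD$, the seller must check a grid of spacing $\varepsilon$ for hidden peaks. Rejecting a price with gap $\Delta\ge\varepsilon$ costs about $1/\Delta$. Under Assumption 2 these costs add up to about $\varepsilon^{-3/2}$. At $\varepsilon=n^{-1/3}$ this equals $\sqrt n$, a loss she must accept anyway. She cannot afford to go on comparing the fine prices whose gaps are below $\varepsilon$. The fee stops these comparisons and leaves the remaining work to a grid of spacing $n^{-1/4}$.

\subsection{Two-Grid Pricing Algorithm}

\begin{theorem}\label{th:main}
Algorithm TGA below uses only $n$, $x$ and $I$. It generates an admissible policy $\pi$ with the following properties for all $n\ge1$.
\begin{enumerate}[(a)]
\item For every $\lambda\in\cD$,
\[
R_n^\pi(\lambda)\le C\min\big\{n^{-1/2}+\dist(\lambda,\cQ),\ n^{-1/3}\big\}.
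\]
\item For every demand path,
\[
R_n^\pi(\bl)\le C\min\big\{n^{-1/2}+\dist(\bl,\cQ),\ n^{-1/3}+\dist(\bl,\cD)\big\}.
\]
\item For every demand path,
\[
J_n^\pi(\bl)\ge n\min\{1,x/M\}\,\sup_{p\in I}\int_0^1p\lambda_s(p)\,ds-Cn^{2/3}.
\]
\end{enumerate}
\end{theorem}

When $x\ge M$, part (c) says that the policy is within $O(n^{2/3})$ of the best fixed price, however demand changes. Part (a) and Lemma \ref{lem:class} give the following strengthening of the main theorem of \cite{wdy}.

\begin{corollary}
The same policy satisfies $\sup_{\lambda\in\Gamma}R_n^\pi(\lambda)\le Cn^{-1/2}$ and $\sup_{\lambda\in\cD}R_n^\pi(\lambda)\le Cn^{-1/3}$.
\end{corollary}

\noindent\hrulefill

\noindent{\bf Algorithm TGA (Two-Grid Algorithm):}

\medskip\noindent{\bf Step 1. Initialization.}
\begin{enumerate}[(a)]
\item List prices $a_1,\dots,a_\kappa$, called arms. The \emph{free} arms are $p_\infty$ and the points of $G_{\lceil n^{1/4}\rceil}$. The \emph{charged} arms are the points of $G_{\lceil n^{1/3}\rceil}$. A price in both grids is listed twice.
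\item Set the fee $f_{t,i}$ to $0$ for free arms and to $t^{-1/3}$ for charged arms.
\item Set $b=1+\log n$, $\beta_t=\sqrt{t+4\kappa b^2}$, $\rho_t=2b^2/\beta_t^2$ and $z_1=0$.
\item Split the season into $n$ equal periods, and run Steps 2--4 for $t=1,\dots,n$.
\end{enumerate}

\noindent{\bf Step 2. Choose a price.}
\begin{enumerate}[(a)]
\item Let $w_t$ be the probability vector $w$ that maximizes
\[
\sum_{t'<t}\ip{w}{\hat g_{t'}}-\sum_{t'\le t}\ip{w}{f_{t'}}+2\beta_t\sum_i\sqrt{w_i}.
\]
\item Draw an arm $i_t$ with probabilities $q_{t,i}=(1-\kappa\rho_t)w_{t,i}+\rho_t$.
\item Post $p_t=a_{i_t}$ during period $t$ and observe the demand $N_t$. As soon as less than one unit is left, post $p_\infty$ and STOP.
\end{enumerate}

\noindent{\bf Step 3. Update the estimates.} Set
\[
\xi_t=p_tN_t-z_t(N_t-x),\qquad \hat g_{t,i}=\mathbf 1\{i=i_t\}\min\{\xi_t,b\}/q_{t,i}.
\]

\noindent{\bf Step 4. Update the shadow price.} Let $z_{t+1}$ be the projection of $z_t+(N_t-x)/\sqrt t$ onto $[0,1]$.

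\noindent\hrulefill
\medskip

The shadow price paces the sales, so the algorithm never has to decide whether the stock is binding. The cap $b$ and the floor $\rho_t$ deal with the unbounded Poisson counts. The fees total $O(n^{2/3})$, which is affordable in the worst case. They decrease over time because a constant fee $n^{-1/3}$ would leave a factor $\log n$ in (\ref{eq:final}) below.

\section{Proof of Theorem \ref{th:main}}

We state three lemmas, proved in the Appendix, and then combine them. The first concerns Steps 2 and 3. We state it in a general form because Section \ref{sec:network} uses it again.

\begin{lemma}\label{lem:primal}
Run Steps 2 and 3, without stopping for stock, with any $\kappa$ arms, any real fees fixed in advance, and $b=1+\log m$. Suppose that, given the past and $i_t=i$, the reward $\xi_t$ has mean $g_{t,i}$ and $e^{|\xi_t|}$ has mean at most $C_0$. Then for every stopping time $\sigma\le m$ and every probability vector $u$,
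\[
E\sum_{t\le\sigma}\big(\ip{u}{g_t-f_t}-g_{t,i_t}\big)\le W+C_1\kappa b^3,\qquad
W:=E\sum_{t\le\sigma}\sum_i\Big(C_1\sqrt{\frac{w_{t,i}}t}-f_{t,i}w_{t,i}\Big),
\]
where $C_1$ depends only on $C_0$. Moreover $q_{t,i}\ge w_{t,i}/2$.
\end{lemma}

The second lemma is the usual bound for online gradient descent. The third counts nearly optimal grid points.

\begin{lemma}\label{lem:ogd}
Let $z_1\in[0,Z]$, and let $z_{t+1}$ be the projection of $z_t+y_t/\sqrt t$ onto $[0,Z]$. For all $\zeta\in[0,Z]$ and $1\le t_1\le t_2\le N$,
\[
\sum_{t=t_1}^{t_2}(\zeta-z_t)y_t\le\Xi_N:=\frac{Z^2\sqrt N}2+\sum_{t\le N}\frac{y_t^2}{2\sqrt t}.
\]
\end{lemma}

\begin{lemma}\label{lem:count}
If $\lambda\in\cQ$ and $\delta\ge\ell^{-2}$, then $\sum_{p\in G_\ell}(\Delta(p)+\delta)^{-1}\le C\ell/\sqrt\delta$.
\end{lemma}

Part (a) is a special case of part (b), so fix a demand path $\bl$. We analyze the run in which the algorithm never stops. It agrees with the real run until the stock is gone. Let $\bar\lambda_t$ be the average of $\lambda_s$ over period $t$. Given the past and $p_t$, the demand $N_t$ is Poisson with mean $\bar\lambda_t(p_t)\le M$. Since $|\xi_t|\le N_t+x$, Lemma \ref{lem:primal} applies with $\sigma=m=n$ and
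\[
g_{t,i}=a_i\bar\lambda_t(a_i)+z_t\big(x-\bar\lambda_t(a_i)\big).
\]
Define the penalized revenue
\begin{equation}\label{eq:U}
U=\sum_tp_tN_t-\Big(\sum_tN_t-nx\Big)^+=\min_{\zeta\in[0,1]}\sum_t\big(p_tN_t-\zeta(N_t-x)\big).
\end{equation}
The real run makes the first $\lfloor nx\rfloor$ sales, and each later sale is worth at most $1$. Hence $J_n^\pi(\bl)\ge EU-1$. Lemma \ref{lem:ogd} with $y_t=N_t-x$ gives $U\ge\sum_t\xi_t-\Xi_n$, and $E\Xi_n\le C\sqrt n$. Also $\kappa\le7n^{1/3}$, so $\kappa b^3\le C\sqrt n$. By Lemma \ref{lem:primal}, for every probability vector $u$,
\begin{equation}\label{eq:master}
EU\ge E\sum_t\ip{u}{g_t}-\sum_t\ip{u}{f_t}-W-C\sqrt n .
\end{equation}
Since $\sum_i\sqrt{w_{t,i}}\le\sqrt\kappa$, we always have
\begin{equation}\label{eq:crude}
\sum_t\ip{u}{f_t}+W\le\tfrac32n^{2/3}+2C_1\sqrt{\kappa n}\le Cn^{2/3}.
\end{equation}

\medskip\noindent{\bf Part (c).} Given $p\in I$, let $p'$ be the largest charged price with $p'\le p$. Let $u$ put mass $\min\{1,x/M\}$ on $p'$ and the rest on $p_\infty$. Its mean demand is at most $x$ in every period. By monotonicity,
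\[
\ip{u}{g_t}\ge\min\{1,x/M\}\,p\bar\lambda_t(p)-Mn^{-1/3}.
\]
Now (\ref{eq:master}) and (\ref{eq:crude}) give (c).

\medskip\noindent{\bf Part (b), the slow rate.} Fix $\lambda\in\cD$ with value $V$, multiplier $z$ and gap $\Delta$. Put $\eta=\int_0^1\|\lambda_s-\lambda\|_\infty ds$, so that $\sum_t\|\bar\lambda_t-\lambda\|_\infty\le n\eta$. Every price path that is feasible for $\bl$ satisfies
\[
\int p(s)\lambda_s(p(s))\,ds\le zx+\int(p(s)-z)\lambda_s(p(s))\,ds\le V+\eta .
\]
Therefore, with $\Lambda=nV-EU$,
\begin{equation}\label{eq:loss}
L_n^\pi(\bl)\le\Lambda+n\eta+1 .
\end{equation}
Suppose that $u$ has mean demand at most $x$ and mean revenue at least $V-\epsilon$ under $\lambda$. Then $\ip{u}{g_t}\ge V-\epsilon-\|\bar\lambda_t-\lambda\|_\infty$, and (\ref{eq:master}) becomes
\begin{equation}\label{eq:upper}
\Lambda\le n\epsilon+n\eta+\sum_t\ip{u}{f_t}+W+C\sqrt n .
\end{equation}
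Take any feasible distribution in (\ref{eq:fluid}). Round each price $p\in I$ down to a charged price $p'$, keep the fraction $\lambda(p)/\lambda(p')$ of its mass (none if $\lambda(p')=0$), and move the rest to $p_\infty$. Sales are unchanged, and revenue falls by at most $xn^{-1/3}$. So we may take $\epsilon=xn^{-1/3}$. By (\ref{eq:crude})--(\ref{eq:upper}), $L_n^\pi(\bl)\le Cn^{2/3}+2n\eta$.

\medskip\noindent{\bf Part (b), the fast rate.} Now let $\lambda\in\cQ$, with $z$ as in Assumption 2. By its second part we may choose $u$ on the free arms with $\epsilon=An^{-1/2}$. This $u$ pays no fees, so
\begin{equation}\label{eq:up2}
\Lambda\le W+n\eta+C\sqrt n .
\end{equation}
On the other hand, taking $\zeta=z$ in (\ref{eq:U}) and using $q_{t,i}\ge w_{t,i}/2$ gives
\begin{equation}\label{eq:self}
\Lambda\ge E\sum_t\Delta(p_t)-n\eta\ge\frac12E\sum_t\sum_iw_{t,i}\Delta(a_i)-n\eta .
\end{equation}
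Put $\delta_{t,i}=t^{-1/2}$ for free arms and $\delta_{t,i}=t^{-1/3}$ for charged arms. Then $2f_{t,i}\ge\frac12(\delta_{t,i}-t^{-1/2})$. Subtracting (\ref{eq:self}) from twice (\ref{eq:up2}) gives
\[
\Lambda\le3n\eta+C\sqrt n+E\sum_t\sum_i\Big(2C_1\sqrt{\frac{w_{t,i}}t}-\frac{\Delta(a_i)+\delta_{t,i}}2\,w_{t,i}\Big).
\]
We bound each summand by the inequality
\begin{equation}\label{eq:amgm}
\alpha\sqrt w-hw\le\alpha^2/(4h)\qquad(h>0).
\end{equation}
Then we apply Lemma \ref{lem:count} to each grid, which is allowed because $\delta_{t,i}\ge n^{-1/2}$. The double sum is at most
\begin{equation}\label{eq:final}
\sum_{t\le n}\frac{2C_1^2}t\sum_i\frac1{\Delta(a_i)+\delta_{t,i}}
\le C\sum_{t\le n}\frac{t^{1/2}+n^{1/4}t^{1/4}+n^{1/3}t^{1/6}}t\le C\sqrt n .
\end{equation}
The three terms come from $p_\infty$, the coarse grid and the fine grid. By (\ref{eq:loss}), $L_n^\pi(\bl)\le C\sqrt n+4n\eta$. In both bounds we divide by $nV(\bl)\ge nv$ and take the infimum over $\lambda$. This proves (b), and with it Theorem \ref{th:main}. \hfill$\Box$

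\section{Lower Bound Examples}

Theorem 2 of \cite{wdy} gives a family of linear demand functions satisfying Assumption 1 on which every policy has worst-case regret at least a constant times $n^{-1/2}$. We show that the other two terms in Theorem \ref{th:main}(a) are also needed.

\begin{theorem}\label{th:lower}
Let $\lambda\in\Gamma$, and suppose that a constant price $p^D\in(\underline p,1)$ solves (\ref{eq:fluid}). There is $c>0$ such that for every $n$, every admissible $\pi$ and every $\delta\in[n^{-1/2},c]$, at least one of the following holds:
\begin{itemize}
\item $R_n^\pi(\lambda)\ge c/(n\delta^{3/2})$;
\item $R_n^\pi(\tilde\lambda)\ge c\delta$ for some $\tilde\lambda\in\cD$ with $\|\tilde\lambda-\lambda\|_\infty\le K\delta$.
\end{itemize}
\end{theorem}

\begin{corollary}
Fix such a $\lambda$ and $B>0$. There is $c'>0$ such that the following hold for all large $n$ and all admissible $\pi$.
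\begin{enumerate}[(a)]
\item If the regret of $\pi$ is at most $Bn^{-1/3}$ on all of $\cD$, then $R_n^\pi(\lambda)\ge c'n^{-1/2}$.
\item If $R_n^\pi(\lambda)\le Bn^{-1/2}$, then for every $\eta\ge Kn^{-1/2}$ some $\tilde\lambda\in\cD$ within distance $\eta$ of $\lambda$ has $R_n^\pi(\tilde\lambda)\ge c'\min\{\eta,n^{-1/3}\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), the choice $\delta=2Bn^{-1/3}/c$ rules out the second alternative. For (b), the choice $\delta=\min\{\eta/K,\,(c/(2B))^{2/3}n^{-1/3}\}$ rules out the first.
\end{proof}

The next example shows the role of the lower bound $m_U$ on the curvature.

\begin{theorem}\label{th:flat}
Let $I=[1/2,1]$, $x=M=2$ and $v\le1$. For $0<\delta\le1/16$, let $\lambda^\delta(p)=1/(p+\delta(p-3/4)^2)$. These functions lie in $\cD$ and satisfy Assumption 1 with common constants, except that $m_U$ is of order $\delta$. There is an absolute $c>0$ such that for every admissible $\pi$ and every $\delta\in[n^{-1/2},1/16]$,
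\[
R_n^\pi(\lambda^\delta)\ge\frac c{n\delta^2}\qquad\text{or}\qquad\sup_{\lambda\in\cD}R_n^\pi(\lambda)\ge c\delta .
\]
\end{theorem}

Taking $\delta=n^{-1/3}$ shows that every policy has worst-case regret at least $cn^{-1/3}$ on this $\cD$ for large $n$. Taking $\delta$ to be a small multiple of $n^{-1/4}$ shows that a policy with regret $O(n^{-1/2})$ uniformly over smooth concave revenue functions has worst-case regret of order at least $n^{-1/4}$.

Both theorems rest on the same tension. A small peak can hide in any of many intervals, and inspecting all of them is costly when there is no peak.

\begin{lemma}\label{lem:bump}
Let $\lambda\in\cD$, $0<\mu\le1$ and $\delta\ge n^{-1/2}$. Let $B_1,\dots,B_k\subset I$ be disjoint intervals, and let $\tilde\lambda_j\in\cD$ equal $\lambda$ outside $B_j$. Suppose that for each $j$ we have $V(\tilde\lambda_j)\ge V(\lambda)+\mu\delta$ and
\[
\Delta\ge\mu\delta,\qquad\mu\le\lambda\le\tilde\lambda_j\le\lambda+\delta/\mu\qquad\text{on }B_j .
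\]
Then every admissible $\pi$ has $L_n^\pi(\lambda)\ge\mu^8k/(8\delta)$ or $\max_jL_n^\pi(\tilde\lambda_j)\ge\mu n\delta/2$.
\end{lemma}
\begin{proof}
Let $\tau_j=n\int_0^1\mathbf 1\{p(s)\in B_j\}ds$. Write $E$ and $E_j$ for expectation under $\lambda$ and $\tilde\lambda_j$. If the first alternative fails, Lemma \ref{lem:dual} gives a $j$ with $E\tau_j\le\mu^7/(8\delta^2)$. By the likelihood formula for point processes \cite{bremaud}, the Kullback--Leibler divergence between the two laws of the history is
\[
nE\int_0^1\Big(\lambda\log\frac{\lambda}{\tilde\lambda_j}-\lambda+\tilde\lambda_j\Big)(p(s))\,ds\le\frac{\delta^2}{\mu^3}E\tau_j\le\frac{\mu^4}8 .
\]
Here the integrand vanishes outside $B_j$ and is at most $(\lambda-\tilde\lambda_j)^2/\tilde\lambda_j$ on $B_j$. Since $0\le\tau_j\le n$ and $\delta^{-2}\le n$, Pinsker's inequality gives $E_j\tau_j\le E\tau_j+n\mu^2/4\le n\mu^2/2$. With the multiplier $z$ of $\lambda$,
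\[
J_n^\pi(\tilde\lambda_j)\le nzx+nE_j\int_0^1(p(s)-z)\tilde\lambda_j(p(s))\,ds\le nV(\lambda)+\frac\delta\mu E_j\tau_j\le nV(\tilde\lambda_j)-\frac{\mu n\delta}2 .\qedhere
\]
\end{proof}

In both applications $B_j=(\alpha_j,\alpha_j+\delta]$, and $\tilde\lambda_j$ equals the constant $\lambda(\alpha_j)$ on $B_j$. This function is nonincreasing and bounded by $M$. It lets the seller raise the price from $\alpha_j$ to $\alpha_j+\delta$ without losing demand.

\begin{proof}[Proof of Theorem \ref{th:lower}]
Put $y^*=\lambda(p^D)>0$, and choose $\theta>0$ with $\frac98m_LK^2\theta^2\le y^*/(6K^2)$. For small $\delta$, place $k=\lfloor\theta/\sqrt\delta\rfloor$ intervals $B_j$ in $[p^D-2\theta\sqrt\delta,\,p^D-\theta\sqrt\delta]\subset I$. On $B_j$ we have $y^*\le\lambda\le\tilde\lambda_j\le\lambda+K\delta$. Since $\Delta(p^D)=z(y^*-x)\le0$, we have $\Delta(p^D)=0$. Inequality (\ref{eq:growth}) in the Appendix then gives $\Delta\ge m_U\theta^2\delta/(4K^2)$ on $B_j$.

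To bound $V(\tilde\lambda_j)$, mix the prices $\alpha_j$ and $p^+=p^D+\theta\sqrt\delta$ so that the mean demand under $\lambda$ is $y^*$. The weight on $\alpha_j$ is
\[
\frac{y^*-\lambda(p^+)}{\lambda(\alpha_j)-\lambda(p^+)}\ge\frac{\theta\sqrt\delta/K}{3K\theta\sqrt\delta}=\frac1{3K^2}.
\]
Since $r''\ge-m_L$, this mixture earns at least $V(\lambda)-\frac98m_LK^2\theta^2\delta$. Under $\tilde\lambda_j$, replacing $\alpha_j$ by $\alpha_j+\delta$ keeps the demand and adds at least $y^*\delta/(3K^2)$ to the revenue. So $V(\tilde\lambda_j)\ge V(\lambda)+y^*\delta/(6K^2)$. Lemma \ref{lem:bump} applies with a $\mu$ that does not depend on $\delta$ or $n$. Since all values $V$ are at most $M$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:flat}]
Put $\varphi=1/\lambda^\delta$. Both $\varphi$ and $\varphi'$ take values in $[1/2,3/2]$. We have $(\lambda^\delta)'=-\varphi'/\varphi^2$, and direct differentiation gives $r''=-2\delta(\varphi/\varphi')^3$. Also $V(\lambda^\delta)=1$, and $z=0$ gives $\Delta(p)=\delta(p-3/4)^2\lambda^\delta(p)$. This proves the first claim.

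On $[1/2,5/8]$ we have $1\le\lambda^\delta\le2$ and $\delta/64\le\Delta\le\delta/8$. Place $k=\lfloor1/(8\delta)\rfloor\ge1/(16\delta)$ intervals $B_j$ there. Then $\tilde\lambda_j\le\lambda^\delta+6\delta$ and
\[
V(\tilde\lambda_j)\ge(\alpha_j+\delta)\lambda^\delta(\alpha_j)\ge1+7\delta/8 .
\]
Apply Lemma \ref{lem:bump} with $\mu=1/64$.
\end{proof}

\section{Several Products}\label{sec:network}

Now let there be $d$ products and $d'$ resources. A price vector $p\in I^d$ generates independent Poisson demands with intensities $n\lambda(p)$, where $\lambda(p)\in[0,M]^d$. A sales vector $N$ consumes $HN$, where $H$ is a known nonnegative matrix. The stock is $nx$, with $x>0$ in every coordinate. The price $p_\infty$ stops all sales. Value and regret are defined as before, with revenue rate $p\cdot\lambda(p)$ and consumption rate $H\lambda(p)$. We write $|\cdot|$ for the maximum norm, and put
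\[
\cL(p,\zeta)=p\cdot\lambda(p)+\zeta\cdot(x-H\lambda(p)),\qquad\Delta(p)=V(\lambda)-\cL(p,z).
\]
As in Lemma \ref{lem:dual}, a supergradient $z\ge0$ of the value at $x$ makes $\Delta\ge0$. The inequality $\Delta(p_\infty)\ge0$ gives $z\cdot x\le dM$. So $z\in[0,Z]^{d'}$, where $Z=dM/\min_jx_j$.

Let $\cD_d$ be the set of $K$-Lipschitz demand functions with $V(\lambda)\ge v$. Let $\cQ_d\subset\cD_d$ consist of those that satisfy the following for some multiplier $z$.

\medskip\noindent{\bf Assumption 3.} The Jacobian of $\lambda$ is $A$-Lipschitz, and there is $p^*\in I^d$ with $\Delta(p)\ge|p-p^*|^2/A$ on $I^d$.
\medskip

The growth condition holds if $\lambda$ has a Lipschitz inverse and revenue is strongly concave on a convex set of attainable rates, as in \cite{mw}. In that case $\Delta$ is a nonnegative strongly convex function of the rate vector, and we take $p^*$ at its minimum.

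\begin{theorem}\label{th:network}
There is an admissible policy $\pi$ such that for all $n\ge1$,
\[
\sup_{\lambda\in\cQ_d}R_n^\pi(\lambda)\le Cn^{-1/2}\qquad\text{and}\qquad\sup_{\lambda\in\cD_d}R_n^\pi(\lambda)\le Cn^{-1/(d+2)} .
\]
\end{theorem}

Unlike TGA, this policy uses the constants of the classes. Here $C$ also depends on $H$ and the dimensions, and it grows at least exponentially in $d$. The bound of \cite{mw} is polynomial in $d$.

The second exponent cannot be improved. Take ample stock and $\lambda_i(p)=1/p_i$ on $[1/2,1]^d$, so that all prices earn the same. Add to $\lambda_1$ a tent of height $\delta$ on one of about $(4\delta)^{-d}$ disjoint cubes of side $2\delta$. Some cube has $E\tau_j\le Cn\delta^d$. If $\delta$ is a small multiple of $n^{-1/(d+2)}$, this is at most $\mu^7/(8\delta^2)$ with $\mu=1/2$. The rest of the proof of Lemma \ref{lem:bump}, with $z=0$, gives a loss of at least $n\delta/4$ for large $n$.

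For $d\ge3$ a uniform fine grid has more than $\sqrt n$ points, so we use grids that thin out away from a center $\hat p\in I^d$. For $0<h\le1$ and an integer $\ell\ge8$, define the list $G(\hat p,h,\ell)$ as follows. For $j=0,\dots,\lceil\log_2(1/h)\rceil$, cut the box $\{p\in I^d:|p-\hat p|\le2^jh\}$ into $\ell$ equal parts along each side. For $j=0$ list all vertices of the cells. For $j\ge1$ list the vertices with $|p-\hat p|\ge2^{j-2}h$.

The policy has a parameter $\theta\in(0,1]$, a small constant fixed in the proof.
\begin{enumerate}
\item Use the reward $\xi_t=p_t\cdot N_t-z_t\cdot y_t$, where $y_t=HN_t-x$. Start from $z_1=0$, and update each coordinate of $z_t$ as in Lemma \ref{lem:ogd} over the whole season. Stop when some resource falls below the largest entry $\bar H$ of $H$.
\item Split the periods into epochs that end at $1,\dots,\lfloor n/4\rfloor,\lfloor n/2\rfloor,n$. In an epoch of length $m$, put $\varepsilon=m^{-1/(d+2)}$ and $b=1+\log m$. Let $\hat p$ be the average of the prices other than $p_\infty$ posted in the previous epoch, or any point of $I^d$ if there are none. Put $\psi(p)=|p-\hat p|^2$ and $\psi(p_\infty)=0$.
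\item Start Steps 2 and 3 afresh, counting $t$ from the start of the epoch. The free arms are $p_\infty$ and $G(\hat p,m^{-1/4},\lceil8/\theta\rceil)$. The charged arms are $G(\hat p,\sqrt\varepsilon,\lceil8/\sqrt\varepsilon\rceil)$, with fees
\[
f_{t,i}=\varepsilon(m/t)^{1/3}-\theta\psi(a_i).
\]
\item Let $\sigma$ be the first $t$ with $\theta\sum_{t'\le t}\psi(p_{t'})\ge m\varepsilon$, or $m$ if there is none. Finish the epoch after $\sigma$ with a fresh run of Steps 2 and 3, without fees, on $p_\infty$ and the uniform grid $(G_{\lceil1/\varepsilon\rceil})^d$.
\end{enumerate}
The rebate $\theta\psi$ compensates for the sparseness of the grid far from the center. If the rebates grow too large, the policy falls back on the uniform grid. Theorem \ref{th:network} is proved in Appendix \ref{app:network}.

\section{Conclusion and Future Work}

A seller need not decide in advance whether to trust strong concavity. One policy has the optimal order of regret when the assumption holds, when it nearly holds and when it fails. Two questions remain. Our policy may change the price in every period, and we do not know how few changes suffice for the same guarantees. For several products, we do not know whether both rates can be attained without logarithmic factors when the constants of the classes are unknown.

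\section{Appendix}

\subsection{Proof of Lemma \ref{lem:class}}\label{app:class}

(a) Let $\lambda\in\Gamma$. At the midpoint of $I$ the demand is at least $(1-\underline p)/(2K)$. Hence $V(\lambda)\ge\frac12\min\{x,(1-\underline p)/(2K)\}$, and $\lambda\in\cD$ for small $v$.

As a function of $y=\lambda(p)$, the gap equals $V-zx+zy-r(y)$. This function is nonnegative and $m_U$-strongly convex on the range of $\lambda$, which is an interval. Evaluating it halfway between $\lambda(p)$ and $\lambda(p')$ gives
\begin{equation}\label{eq:growth}
\Delta(p)+\Delta(p')\ge\frac{m_U}4\big(\lambda(p)-\lambda(p')\big)^2\ge\frac{m_U}{4K^2}(p-p')^2\qquad(p,p'\in I).
\end{equation}
So $\{p\in I:\Delta(p)\le\delta\}$ has diameter at most $K\sqrt{8\delta/m_U}$, which gives the first condition. For the second, replace each price by the mixture of its two neighbors in $G_\ell$ that has the same mean demand. Since $r''\ge-m_L$, revenue falls by at most $m_LK^2/(8\ell^2)$.

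(b) The first condition is immediate. By continuity and compactness, (\ref{eq:fluid}) has an optimal distribution $\nu$. Since $\int\Delta\,d\nu=z(\int\lambda\,d\nu-x)\le0$, it is supported on $S\cup\{p_\infty\}$. For large $\ell$, replace each point of $S$ by the mixture of its grid neighbors that has the same mean price. Mean demand and revenue change by $O(\ell^{-2})$. Moving a fraction $O(\ell^{-2})$ of all mass to $p_\infty$ restores feasibility. The finitely many remaining $\ell$ are covered by enlarging $A$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:primal}}

Since $\kappa\rho_t\le1/2$, we have $q_{t,i}\ge w_{t,i}/2+\rho_t\ge2b\sqrt{w_{t,i}}/\beta_t$. Therefore
\begin{equation}\label{eq:small}
\sqrt{w_{t,i}}\,\hat g_{t,i}\le\beta_t/2 .
\end{equation}
Put $F_t(w)=\sum_{t'\le t}\ip{w}{\hat g_{t'}-f_{t'}}+2\beta_t\sum_i\sqrt{w_i}$, with the conventions $\beta_0=0$ and $F_0=0$. The vector $w_t$ maximizes $F_t(w)-\ip{w}{\hat g_t}$. All its coordinates are positive, because the square root has infinite slope at zero. The first-order condition then gives, for every probability vector $w$,
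\[
F_t(w)-F_t(w_t)=\sum_i\Big((w_i-w_{t,i})\hat g_{t,i}-\beta_t\frac{(\sqrt{w_i}-\sqrt{w_{t,i}})^2}{\sqrt{w_{t,i}}}\Big).
\]
Write $y=\sqrt{w_i}-\sqrt{w_{t,i}}$, so that $w_i-w_{t,i}=y^2+2y\sqrt{w_{t,i}}$. By (\ref{eq:small}), the $i$th term is at most
\[
2y\sqrt{w_{t,i}}\,\hat g_{t,i}-\frac{\beta_ty^2}{2\sqrt{w_{t,i}}}\le\frac2{\beta_t}w_{t,i}^{3/2}\hat g_{t,i}^2 .
\]
Also $F_t(w_t)\le\max F_{t-1}+\ip{w_t}{\hat g_t-f_t}+2(\beta_t-\beta_{t-1})\sum_i\sqrt{w_{t,i}}$. These two bounds control $\max F_t-\max F_{t-1}$. Summing over $t\le\sigma$ and using $F_\sigma(u)\le\max F_\sigma$, we obtain
\begin{equation}\label{eq:path}
\sum_{t\le\sigma}\ip{u-w_t}{\hat g_t-f_t}\le\sum_{t\le\sigma}\sum_i\Big(2(\beta_t-\beta_{t-1})\sqrt{w_{t,i}}+\frac2{\beta_t}w_{t,i}^{3/2}\hat g_{t,i}^2\Big).
\end{equation}
We have $1/\beta_t\le t^{-1/2}$ for all $t$, and $\beta_t-\beta_{t-1}\le t^{-1/2}$ for $t\ge2$. For $t=1$ we use $2\beta_1\sum_i\sqrt{w_{1,i}}\le5\kappa b$.

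The event $\{t\le\sigma\}$ is determined by the past, so we may take conditional expectations term by term. Since $(\xi_t-b)^+\le e^{|\xi_t|}/m$, the conditional mean of $\hat g_{t,i}$ lies in $[g_{t,i}-C_0/m,\,g_{t,i}]$. Its conditional second moment is at most $2C_0/q_{t,i}\le4C_0/w_{t,i}$. Finally, the conditional mean of $g_{t,i_t}$ is $\ip{q_t}{g_t}$, and
\[
\sum_{t\le m}|\ip{w_t-q_t}{g_t}|\le2C_0\kappa\sum_{t\le m}\rho_t\le4C_0\kappa b^3 .
\]
Substituting these bounds into (\ref{eq:path}) proves the lemma. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:ogd}}

Projection does not increase the distance to $\zeta$, so
\[
(\zeta-z_t)y_t\le\frac{\sqrt t}2\big((\zeta-z_t)^2-(\zeta-z_{t+1})^2\big)+\frac{y_t^2}{2\sqrt t}.
\]
Since $(\zeta-z_t)^2\le Z^2$, summation by parts bounds the sum of the first terms by $Z^2\sqrt{t_2}/2$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:count}}

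Assign each grid point to the least $j\ge0$ with $\Delta(p)\le4^j\delta$. Then $\Delta(p)+\delta\ge4^{j-1}\delta$. By Assumption 2 and $\ell\sqrt\delta\ge1$, the number of points assigned to $j$ is at most $A(1+2^j\ell\sqrt\delta/(1-\underline p))\le C2^j\ell\sqrt\delta$. Summing over $j$ gives the bound. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:network}}\label{app:network}

In this proof $C$ does not depend on $\theta$, while $C_\theta$ may. We again analyze the run that never stops. Lemma \ref{lem:primal} applies with $g_{t,i}=\cL(a_i,z_t)$. Summing Lemma \ref{lem:ogd} over coordinates gives its vector form, with $E\Xi_N\le C\sqrt N$. Put $V=V(\lambda)$ and $X_t=V-\cL(p_t,z_t)$. Let $\nu$ be an optimal distribution for the deterministic problem, which exists by continuity. Then $\int\cL(p,\zeta)\,d\nu\ge V$ for every $\zeta\ge0$.

\medskip\noindent{\bf Part 1: Running out of stock.} Let $\tau$ be the period in which the real run stops, or $n$ if it does not. If resource $j$ causes the stop, then $\sum_{t\le\tau}y_{t,j}\ge(n-\tau)x_j-\bar H$. Apply Lemma \ref{lem:ogd} up to $\tau$ with $\zeta$ equal to $Z$ times the $j$th unit vector, or with $\zeta=0$ if there is no stop. Apply it after $\tau$ with $\zeta=0$. This gives
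\[
\sum_{t\le n}z_t\cdot y_t\ge dM(n-\tau)-Z\bar H-2\Xi_n .
\]
The expected revenue after period $\tau$ is at most $dM\,E(n-\tau)$. That of period $\tau$ is at most $(E\sum_t(p_t\cdot N_t)^2)^{1/2}\le C\sqrt n$. Since $p_t\cdot N_t=\xi_t+z_t\cdot y_t$, we get $J_n^\pi\ge E\sum_{t\le n}\xi_t-C\sqrt n$, that is,
\begin{equation}\label{eq:netloss}
L_n^\pi(\lambda)\le E\sum_{t\le n}X_t+C\sqrt n .
\end{equation}

\medskip\noindent{\bf Part 2: The grids.} Every $p\in I^d$ lies in a cell all of whose vertices $p'$ belong to $G(\hat p,h,\ell)$, and whose diameter is at most
\begin{equation}\label{eq:cell}
4(h+|p-\hat p|)/\ell\le8(h+|p'-\hat p|)/\ell .
\end{equation}
Indeed, take the least $j$ with $|p-\hat p|\le2^jh$. The cells of that level have diameter at most $2^{j+1}h/\ell$, which is at most the left side of (\ref{eq:cell}). If $j\ge1$, then $|p-\hat p|>2^{j-1}h$ and the diameter is at most $2^{j-2}h$, so the vertices are listed. The inequality in (\ref{eq:cell}) follows from $|p-p'|\le(h+|p-\hat p|)/2$.

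Next let $\delta\ge h^2$. A point listed at level $j$ has $\psi(p)+\delta\ge2^{j-1}h\sqrt\delta$, and each level has at most $(\ell+1)^d$ points. Hence
\begin{equation}\label{eq:gridsum}
\sum_{p\in G(\hat p,h,\ell)}\frac1{\theta\psi(p)+\delta}\le\frac{C_\theta\,\ell^d}{h\sqrt\delta}.
\end{equation}

\medskip\noindent{\bf Part 3: One epoch.} Condition on the history before an epoch of length $m$, and number its periods $1,\dots,m$. Put $Q=E\sum_{t\le\sigma}\psi(p_t)$. Let $\delta_{t,i}$ be $t^{-1/2}$ for free arms and $\varepsilon(m/t)^{1/3}$ for charged arms. For every arm,
\[
-f_{t,i}\le2\theta\psi(a_i)+t^{-1/2}-\big(\theta\psi(a_i)+\delta_{t,i}\big).
\]
We use (\ref{eq:amgm}), (\ref{eq:gridsum}), $w_{t,i}\le2q_{t,i}$ and the identity $\varepsilon^{-d/2-1}=\sqrt m$. They give
\[
W\le4\theta Q+C_\theta\sum_{t\le m}\frac{t^{1/2}+m^{1/4}t^{1/4}+\sqrt m\,(t/m)^{1/6}}t\le4\theta Q+C_\theta\sqrt m .
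\]
Also $\kappa b^3\le C_\theta\varepsilon^{-d/2}b^4\le C_\theta\sqrt m$.

After $\sigma$, apply Lemma \ref{lem:primal} to the fresh run, with $\nu$ rounded to the uniform grid as comparator. Since $\cL(\cdot,\zeta)$ is $C$-Lipschitz, the conditional expectation of $\sum_{t>\sigma}X_t$ is at most
\[
C\big(m\varepsilon+\sqrt{m\varepsilon^{-d}}+\varepsilon^{-d}b^3\big)\le Cm\varepsilon .
\]
By Markov's inequality, $P(\sigma<m)\le\theta Q/(m\varepsilon)$. So for every distribution $u$ on the arms of the first run,
\begin{equation}\label{eq:epoch}
E\sum_{t\le m}X_t\le E\sum_{t\le\sigma}\big(V-\ip{u}{g_t-f_t}\big)+C\theta Q+C_\theta\sqrt m .
\end{equation}

\medskip\noindent{\bf Part 4: Lipschitz demand.} Obtain $u$ from $\nu$ by moving each $p\in I^d$ to a vertex $p'$ of its cell in the charged grid. By (\ref{eq:cell}),
\[
\cL(p,z_t)-\cL(p',z_t)\le C\big(\varepsilon+\sqrt\varepsilon\,|p'-\hat p|\big)\le\theta\psi(p')+C_\theta\varepsilon .
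\]
The rebate cancels $\theta\psi(p')$, so $V-\ip{u}{g_t-f_t}\le C_\theta\varepsilon+\varepsilon(m/t)^{1/3}$. The definition of $\sigma$ gives $\theta Q\le m\varepsilon+1$. Thus (\ref{eq:epoch}) is at most $C_\theta m\varepsilon$. Summing over the epochs and using (\ref{eq:netloss}) gives $L_n^\pi(\lambda)\le C_\theta n^{(d+1)/(d+2)}$.

\medskip\noindent{\bf Part 5: Demand in $\cQ_d$.} Since $\int\Delta\,d\nu\le0$, the distribution $\nu$ is supported on $\{p^*,p_\infty\}$. Obtain $u$ by replacing $p^*$ with a distribution of mean $p^*$ on the vertices of its cell in the free grid. The gradient of $\cL(\cdot,z_t)$ is $C$-Lipschitz and the first-order terms cancel. So (\ref{eq:cell}) gives
\[
V-\ip{u}{g_t-f_t}\le C\theta^2\big(m^{-1/2}+|p^*-\hat p|^2\big).
\]
By (\ref{eq:epoch}),
\begin{equation}\label{eq:nice}
E\sum_{t\le m}X_t\le C\theta\big(Q+m|p^*-\hat p|^2\big)+C_\theta\sqrt m .
\end{equation}

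Now index the epochs by $j$, with lengths $m_j$ and centers $\hat p_j$, and take unconditional expectations. We have $m_1=1$ and $m_{j-1}\le m_j\le4m_{j-1}$, and epoch $j$ ends by period $2m_j$. With sums over epoch $j$, define
\[
S_j=\sum_tX_t,\qquad Y_j=\max_{\zeta\in[0,Z]^{d'}}\sum_t\big(V-\cL(p_t,\zeta)\big).
\]
Let $\bar y_t=H\lambda(p_t)-x$ be the conditional mean of $y_t$. Then $Y_j-S_j=\max_\zeta\sum_t(\zeta-z_t)\cdot\bar y_t$. The differences $\bar y_t-y_t$ are martingale increments with bounded variance. With Lemma \ref{lem:ogd}, this gives
\begin{equation}\label{eq:YS}
EY_j\le ES_j+C\sqrt{m_j}.
\end{equation}

Taking $\zeta=z$ shows that $\sum_{t:\,p_t\ne p_\infty}|p_t-p^*|^2\le AY_j$. This has two consequences. First,
\[
\sum_t\psi(p_t)\le2AY_j+2m_j|\hat p_j-p^*|^2 .
\]
Second, $m_j|\hat p_{j+1}-p^*|^2\le CY_j$. If at least $m_jv/(2dM)$ prices of the epoch differ from $p_\infty$, this follows by convexity. Otherwise $\zeta=0$ gives $Y_j\ge m_jv/2$, and it follows from $|\hat p_{j+1}-p^*|\le1$.

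Substituting both into (\ref{eq:nice}), with $Y_0=0$, we get
\[
ES_j\le C\theta\,(EY_j+EY_{j-1})+C_\theta\sqrt{m_j}.
\]
Fix $\theta$ so that $C\theta\le1/4$ here. Then (\ref{eq:YS}) yields $EY_j\le\frac13EY_{j-1}+C_\theta\sqrt{m_j}$. By induction $EY_j\le C_\theta\sqrt{m_j}$, and hence $ES_j\le C_\theta\sqrt{m_j}$. Summing over the epochs and using (\ref{eq:netloss}) gives $L_n^\pi(\lambda)\le C_\theta\sqrt n$. Dividing the bounds of Parts 4 and 5 by $nV\ge nv$ completes the proof. \hfill$\Box$

\end{document}
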